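# The Optimal Rotation-Invariant Regret Bound for Adaptive Gradient Methods, Without Matrix Square Roots

Claude

*Autonomous unpublished manuscript*

***Abstract*—Full-matrix and mini-block adaptive methods precondition with the inverse square root of $G$, the sum of gradient outer products. Other powers of $G$ give other regret bounds, and none dominates the rest. We determine the best rotation-invariant bound that can be stated in terms of $G$ and the comparator $u$. The setting is unconstrained online convex optimization with gradients of norm at most one and a known bound $N\ge\operatorname{tr}G$. The main term is an explicit quantity $\psi(u,G)$ defined by log-determinant inequalities. For every algorithm and every pair $(u,G)$, some gradient sequence realizing a rotation of that pair forces regret at least $\psi(u,G)/110$. Conversely, we give an algorithm with regret $O(\psi)$ plus explicit additive terms. It uses $O(\log N)$ Sherman-Morrison updates per step and no matrix root. When $G\succeq I$ and $u$ is not too small, its guarantee is within a universal constant of every rotation-invariant guarantee that allows the same regret against the origin. The upper and lower bounds extend to any fixed grouping of the parameters into mini-blocks.**

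***Index Terms*—Adaptive gradient methods, preconditioning, regret lower bounds, block-diagonal approximation**

## I. Introduction

Many adaptive optimizers are built on the update

$$\theta_{t+1}=\theta_t-\eta(\lambda I+G_t)^{-p}g_t,\qquad G_t=\sum_{i\le t}g_ig_i^\top, \tag{1}$$

applied to all parameters at once or to each group of parameters separately. Gradient descent has $p=0$, AdaGrad [2], [3] has $p=1/2$, and the online Newton step [4] has $p=1$.

Lee's MBAG [1] shows what is at stake in this choice. It maintains the inverse of each mini-block by cheap Sherman-Morrison updates. It then runs Newton-Schulz iterations to obtain the square root, because the variant MBAG-N, which skips them, trains noticeably worse. This raises two questions. Is the square root the right function of $G$? And must it be computed?

Existing theory gives a list of incomparable guarantees. Up to logarithms and additive terms, the regret against $u\in\mathbb R^d$ can be bounded by any of

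$$\|u\|\sqrt{\operatorname{tr}G},\qquad \sqrt{(u^\top G^{1/2}u)\operatorname{tr}G^{1/2}},\qquad \sqrt{d\,u^\top Gu}, \tag{2}$$

and each can be the smallest [5]. All three depend only on the pair $(u,G)$ up to rotation. We show that there is essentially a best bound of this kind. Its main term is

$$\psi(u,G)=\max\Big\{\langle u,s\rangle:\ s^\top(G+\mu I)^{-1}s\le\ln\det(I+G/\mu)\ \text{ for all }\mu>0\Big\}. \tag{3}$$

We work with unconstrained iterates, bounded gradients and a known bound on $\operatorname{tr}G$. Our contributions are the following.

- We prove that every rotation-invariant guarantee of every algorithm is at least $\psi(u,G)/110$, at each pair $(u,G)$ separately (Theorem 1).
- We give an algorithm that attains $O(\psi)$, up to explicit additive terms, using only rank-one updates of inverses (Theorem 2). Both theorems hold for any fixed grouping into mini-blocks.
- For a single group, with $G\succeq I$ and $u$ not too small, we prove that the additive terms are also necessary once the regret against the origin is limited. One algorithm is then optimal up to a universal constant at all these pairs simultaneously (Theorem 3).
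- We identify when the square root is right. Its bound is tight for comparators spread evenly over the eigenvectors of $G$. For eigenvalues decaying as $k^{-\alpha}$ with $\alpha>1$, the only exponent whose bound is nearly optimal for all comparators is $1-1/\alpha$ (Section VI).

## II. Related Work

The closest work is that of Cutkosky [5], who obtained the bounds (2) without tuning and showed that none dominates the others. Parameter-free full-matrix bounds also appear in [6], [7]. Xie et al. [8] compare upper bounds across preconditioner structures. Cheng, Levy and Duchi [9] study minimax optimality over prescribed sets of parameters and gradients, whereas our lower bound holds for each spectrum and comparator. The refined bound of Cutkosky and Sarlos [10] assumes a large gradient sum, so it is not a function of $(u,G)$ alone. Lin et al. [11] study root-free methods from a second-order and empirical perspective.

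Our algorithm is assembled from known ideas. These are coin betting [12], adding the iterates of several learners [13], and maintaining logarithmically many inverses as in MetaGrad [14]. The quadratic form in (3) comes from the second-order Perceptron [15] and self-normalized concentration [16]. The additional work is to lose only a constant factor on $\psi$.

The main new ingredient is the lower bound. Its use of a martingale value function follows Foster, Rakhlin and Sridharan [17]. Lattimore [18] showed that the logarithmic factor in self-normalized bounds is unavoidable for certain adaptive designs. Lemmas 3 and 4 produce that effect for a prescribed spectrum and at all scales at once. Splitting a vector according to a concave function of the scale is a standard device from interpolation theory. The two auxiliary bounds in the proof of Theorem 3 adapt one-dimensional arguments going back to Streeter and McMahan [19].

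## III. Preliminaries

### A. Notations

In round $t$ an algorithm outputs $\theta_t\in\mathbb R^d$ and then receives $g_t$. Its regret is

$$\operatorname{Reg}(u)=\sum_t\langle g_t,\theta_t-u\rangle.$$

This bounds the regret for convex losses with subgradients $g_t$, and equals it for linear losses. We consider deterministic algorithms. The expected regret of a randomized algorithm on a fixed sequence is the regret of its mean iterates, so the lower bounds cover that case too.

Fix a partition of the coordinates into $K$ groups. For a group $\pi$, let $u^\pi$ be the restriction of $u$ and let $G^\pi=\sum_tg_t^\pi(g_t^\pi)^\top$. Write $\widehat G$ for the block-diagonal matrix with these blocks, and $\mathcal O$ for the group of block-diagonal orthogonal matrices. The full-matrix case is $K=1$. We write $\|\cdot\|$ for the Euclidean norm and $\|u\|_G=\sqrt{u^\top Gu}$. The letters $C,c$ denote positive universal constants.

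### B. The Benchmark

Let $G\succeq0$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and let $s_k$ be the coordinates of $s$ in an eigenbasis. Put

$$D_G(\mu)=\ln\det(I+G/\mu),\qquad q(\mu)=s^\top(G+\mu I)^{-1}s.$$

We drop the subscript of $D_G$ when it is clear. The function $D(\mu)$ is nonincreasing and $\mu D(\mu)$ is nondecreasing. Directly from the definition of $q$,

$$\sum_{\lambda_k\le\mu}s_k^2\le2\mu q(\mu),\qquad \sum_{\lambda_k\ge\mu}\frac{s_k^2}{\lambda_k}\le2q(\mu). \tag{4}$$

Let $\mathcal S(G)$ be the compact feasible set in (3). Its elements vanish on the kernel of $G$, since $\mu D(\mu)\to0$ as $\mu\to0$. If $Gu\ne0$, it contains $Gu/\|u\|_G$, because $\lambda_1/(\lambda_1+\mu)\le D(\mu)$. Hence

$$\psi(u,G)\ge\|u\|_G. \tag{5}$$

## IV. The Mini-Block Resolvent Algorithm

Each group keeps the inverses $H_j=(G^\pi+\mu_jI)^{-1}$ for a geometric grid of dampings. Its iterate is a positive combination of these inverses applied to the negative gradient sum. The weight of $H_j$ grows when that inverse has produced good iterates, so the shape of the preconditioner is learned.

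**Algorithm 1** (run separately in each group)

**Input:** budget $N\ge1$, tolerance $\epsilon>0$.

1. Set $J=\lceil\log_2N\rceil+1$ and $s\leftarrow0$. For $0\le j<J$, set $\mu_j=2^j$, $H_j\leftarrow I/\mu_j$, $a_j\leftarrow0$ and $W_j\leftarrow\epsilon/J$.
2. In each round:
   - For each $j$, set $\gamma_j\leftarrow\sqrt{\mu_j/(\mu_j+s^\top H_js+a_j)}$ and $v_j\leftarrow\gamma_jH_js/8$.
   - Output $\theta_t^\pi=\sum_jW_jv_j$ and receive $g=g_t^\pi$.
   - For each $j$, set $h\leftarrow g^\top H_jg$, then
   $$W_j\leftarrow W_j(1-\langle g,v_j\rangle),\qquad a_j\leftarrow a_j+h,\qquad H_j\leftarrow H_j-\frac{H_jgg^\top H_j}{1+h}.$$
   - Set $s\leftarrow s-g$.

With groups of size at most $\tau$, the memory and the number of arithmetic operations per round are both $O(d\tau J)$. The only square roots are scalar.

## V. Regret Analysis

We make the following assumptions.

- A1 **Unconstrained iterates.** Any $\theta_t\in\mathbb R^d$ is allowed.
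- A2 **Bounded gradients.** $\|g_t\|\le1$ for all $t$.
- A3 **Known budget.** $\sum_t\|g_t\|^2\le N$, where $N\ge1$ is given. For a run of $T$ rounds one may take $N=T$.

A finite sequence of any length satisfying A2 and A3 is *admissible*. For block-diagonal $M\succeq0$ with $\operatorname{tr}M\le N$, the *profile* of an algorithm $\mathcal A$ is

$$B_{\mathcal A}(u,M)=\sup\big\{\operatorname{Reg}(Qu):\ Q\in\mathcal O,\ \text{admissible sequences with }\widehat G=QMQ^\top\big\}.$$

This is the smallest guarantee for $\mathcal A$ that depends only on $(u,\widehat G)$ and is invariant under rotations within groups. The algorithm itself need not be invariant.

**Theorem 1.** *For every algorithm $\mathcal A$, every $u$, and every block-diagonal $\widehat G\succeq0$ with trace at most $N$,*

$$B_{\mathcal A}(u,\widehat G)\ge\frac1{110}\sum_\pi\psi(u^\pi,G^\pi).$$

**Theorem 2.** *Under A1–A3, Algorithm 1 satisfies, for all $u$,*

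$$\operatorname{Reg}(u)\le K\epsilon+C\sum_\pi\Big[\psi(u^\pi,G^\pi)+\|u^\pi\|_{G^\pi}\sqrt{\ell_\pi}+\|u^\pi\|\ell_\pi+\|P^\pi u^\pi\|\sqrt{D_{G^\pi}(1)}\Big].$$

*Here $\ell_\pi=\ln\big(e+J(\|u^\pi\|_{G^\pi}+\|u^\pi\|)/\epsilon\big)$, and $P^\pi$ projects onto the eigenvectors of $G^\pi$ with eigenvalue below $1$.*

If $\widehat G\succeq I$, the last term vanishes. By (5), the two theorems then match up to a logarithmic factor and the additive $K\epsilon$. For a single group we obtain a match up to a constant.

**Theorem 3.** *Let $K=1$, and let $\mathcal A$ be any algorithm with $\operatorname{Reg}(0)\le\epsilon$ on all admissible sequences. Algorithm 1 has this property too. If $G\succeq I$, $\operatorname{tr}G\le N$ and $\|u\|_G\ge J\epsilon$, then*

$$B_{\mathrm{Algorithm\ 1}}(u,G)\le C\,B_{\mathcal A}(u,G).$$

### A. Proof of Theorem 1

We describe the gradient sums that an adversary can produce at no expected gain to the learner. A family of sets $\mathcal R(G)\subseteq\mathbb R^\tau$, indexed by $\tau\times\tau$ matrices $G\succeq0$, is *stable* if $0\in\mathcal R(0)$ and the following rules hold.

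- **R1.** $\mathcal R(G)$ is convex, and $\mathcal R(QGQ^\top)=Q\mathcal R(G)$ for orthogonal $Q$.
- **R2.** If $G\preceq G'$, then $\mathcal R(G)\subseteq\mathcal R(G')$.
- **R3.** If $s\in\mathcal R(G)$, $b\ge0$, and $e\perp s$ is a unit eigenvector of $G$, then $s+be\in\mathcal R(G+2b^2ee^\top)$.

From now on $\mathcal R$ denotes the intersection of all stable families, which is stable. The rules are invariant under scaling, so $\mathcal R(a^2G)=a\mathcal R(G)$ for $a>0$. By reflection and convexity, the component of $s\in\mathcal R(G)$ along an eigenvector may be multiplied by any number in $[-1,1]$. We call this *shrinking*.

**Lemma 1.** *If $s^\pi\in\mathcal R(G^\pi)$ for every group, then $B_{\mathcal A}(u,\widehat G)\ge\langle u,s\rangle$.*

*Proof.* We may assume that $B=B_{\mathcal A}(u,\widehat G)$ is finite. A *sign tree* is a random sequence $g_t=\xi_ty_t$ of finite length with the following properties. The $\xi_t$ are independent uniform signs. Each $y_t$ depends only on earlier signs, has norm at most one, and is supported in one group. For block-diagonal $M\succeq0$, define

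$$V(z,M)=\sup\ \mathbb E\max\Big\{\big\langle Qu,\,z-\textstyle\sum_tg_t\big\rangle:\ Q\in\mathcal O,\ Q\widehat GQ^\top=M+\sum_tg_tg_t^\top\Big\}.$$

The supremum is over sign trees for which such a $Q$ exists at every outcome. The function $V(\cdot,M)$ is either identically $-\infty$, or finite and convex. Also $V(Qz,QMQ^\top)=V(z,M)$ for $Q\in\mathcal O$. Concatenating trees gives

$$V(z,M)\ge\mathbb E\,V\Big(z-\sum_tg_t,\ M+\sum_tg_tg_t^\top\Big) \tag{6}$$

for every sign tree. On any sign tree $\mathbb E\sum_t\langle g_t,\theta_t\rangle=0$, so $V(0,0)\le B$. The empty tree gives $V(z,\widehat G)\ge\langle u,z\rangle$.

We check that the sets $\{z:V(z,M)\le B\}$ obey R1–R3 for operations inside any one group. R1 is immediate. For R2, write $M'-M=\sum_ty_ty_t^\top$ and apply (6) and Jensen's inequality.

For R3, the function $f(x)=V(z+xe,M+2b^2ee^\top)$ is convex, and it is even by reflection in $e$. Take $n$ steps with $y_t=b\sqrt{2/n}\,e$, and write $-\sum_tg_t=Xe$. By the central limit theorem $\mathbb E|X|\to2b/\sqrt\pi$, so $\mathbb E|X|\ge b$ for large $n$. Then (6) gives

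$$V(z,M)\ge\mathbb Ef(|X|)\ge f(\mathbb E|X|)\ge f(b).$$

Starting from $(0,0)$, we may therefore replace the zero entries by $(s^\pi,G^\pi)$ one group at a time. Indeed, fixing the other groups leaves a stable family, which contains $\mathcal R$. The result is $\langle u,s\rangle\le V(s,\widehat G)\le B$. ∎

It remains to prove $\mathcal S(G)\subseteq110\,\mathcal R(G)$. By R1 we take $G=\operatorname{diag}(\lambda_1,\dots,\lambda_\tau)$, with standard basis $e_k$. Write $G\wedge\nu$ for the diagonal matrix with entries $\min(\lambda_k,\nu)$, and define

$$\varphi(\mu)=\sum_k\min(\lambda_k,\mu),\qquad L(\mu)=\sum_{\lambda_k\ge\mu}\ln\frac{\lambda_k}\mu,\qquad n(\mu)=\#\{k:\lambda_k\ge\mu\}.$$

Comparing term by term gives

$$D(\mu)\le\varphi(\mu)/\mu+L(\mu),\qquad n(\mu)\le\varphi(\mu)/\mu. \tag{7}$$

The two parts of $D$ need different strategies. The first pools the gradient sum among directions whose eigenvalues are still equal.

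**Lemma 2.** *If $\sum_{k\ge i}s_k^2\le\varphi(\lambda_i)$ for every $i$, then $s\in4\mathcal R(G)$.*

*Proof.* Put $\lambda_{\tau+1}=0$ and $\Delta_k=\lambda_k-\lambda_{k+1}$, so that $\varphi(\lambda_i)=\sum_{k\ge i}k\Delta_k$. For $2\le i\le\tau+1$, let $z^{(i)}$ have coordinates $s_k/2$ for $k\ge i$ and $0$ for $1<k<i$. Choose its first coordinate nonnegative and such that $\|z^{(i)}\|^2=\varphi(\lambda_i)/4$. The hypothesis makes this possible.

We show $z^{(i)}\in\mathcal R(G\wedge\lambda_i)$ by downward induction. The case $i=\tau+1$ is $0\in\mathcal R(0)$. Given $z^{(i+1)}$ with $i\ge2$, apply R3 to each of $e_2,\dots,e_i$ with $b^2=\Delta_i/2$, and raise the first eigenvalue by R2. The matrix is now $G\wedge\lambda_i$. The squared norm has increased by $(i-1)\Delta_i/2\ge i\Delta_i/4$. The matrix is scalar on the first $i$ coordinates, so rotating and shrinking there produces $z^{(i)}$.

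By R2, $z=z^{(2)}$ lies in $\mathcal R(G)$. By R3 and R2, so does $y=\sqrt{\lambda_1/2}\,e_1$. The hypothesis for $i=1$ says $s_1^2\le4z_1^2+\Delta_1$, hence $|s_1|\le2z_1+2y_1$. Shrinking $(z+y)/2$ gives $s/4$. ∎

The second strategy uses the growth of a large eigenvalue to increase the gradient sum in a direction with a small one.

**Lemma 3.** *Let $z\in\mathcal R(M)$, and let $v,e$ be orthonormal eigenvectors of $M$ with eigenvalues $\mu$ and $\lambda>0$, where $\mu\le3\lambda$. Suppose $\langle z,e\rangle=0$ and $a=\langle z,v\rangle\ge0$. If $0\le\delta\le\sqrt\lambda$ and $a\delta\le\lambda/2$, then*

$$z+\tfrac\delta2v\in\mathcal R\big(M+6\delta^2vv^\top+5\lambda ee^\top\big).$$

*Proof.* Apply R3 with $b=\sqrt\lambda$, which raises the eigenvalue of $e$ to $3\lambda$. Choose $\alpha\in[0,\pi/2]$ with $\sin\alpha=\delta/\sqrt\lambda$. Rotate the plane of $v,e$ so that $e$ maps to $v\sin\alpha+e\cos\alpha$. The component of the vector along $v$ becomes

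$$a\cos\alpha+\delta\ge a-a\delta^2/\lambda+\delta\ge a+\delta/2.$$

The quadratic form of the rotated matrix at $xv+ye$ is

$$\mu(x^2+y^2)+(3\lambda-\mu)(x\sin\alpha+y\cos\alpha)^2\le(\mu+6\delta^2)x^2+6\lambda y^2.$$

Nothing changes on the orthogonal complement of the plane. Apply R2, then shrink along $e$ and $v$. ∎

**Lemma 4.** *Suppose that $\lambda_k>0$ and $L(\lambda_k)\ge16\,n(\lambda_k)$ whenever $s_k\ne0$. Suppose also that $\sum_{\lambda_k\ge\mu}s_k^2/\lambda_k\le L(\mu)$ for all $\mu>0$. Then $s\in57\mathcal R(G)$.*

*Proof.* Assume $s\ne0$. On $(0,\lambda_1]$ the function $L$ decreases continuously and strictly from $\infty$ to $0$. For each integer $m$, define $\nu_m$ by $L(\nu_m)=2^m$. Let

$$I_m=\{k:s_k\ne0,\ \nu_{m+1}<\lambda_k\le\nu_m\},$$

and let $s^{(m)}$ be the restriction of $s$ to $I_m$. For nonempty $I_m$, the hypotheses give

$$\sum_{k\in I_m}s_k^2/\lambda_k\le2^{m+1},\qquad n(\nu_m)\le2^m/8. \tag{8}$$

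Write $G[I]=\sum_{k\in I}\lambda_ke_ke_k^\top$. Fix a parity, and process the nonempty classes of that parity in decreasing order of $m$. Let $I$ be the union of the classes processed before $I_m$, and let $z$ be the restriction of $s/20$ to $I$. We prove

$$z\in\mathcal R\big((G\wedge\nu_{m+1})+G[I]\big)\ \Longrightarrow\ z+\frac{s^{(m)}}{20}\in\mathcal R\big((G\wedge\nu_{m-1})+G[I\cup I_m]\big). \tag{9}$$

Let $v=s^{(m)}/\|s^{(m)}\|$. It is orthogonal to $z$, and it is an eigenvector of the starting matrix with eigenvalue $\nu_{m+1}$. Put $\rho=(\sum_{k\in I_m}v_k^2/\lambda_k)^{-1}$. Then $\rho\le\nu_m$, and $\rho vv^\top\preceq G[I_m]$ by Cauchy-Schwarz. By (8), $\|s^{(m)}\|^2\le2^{m+1}\rho$.

Call $i$ a *source* if $\lambda_i>\nu_m$. Both $z$ and $v$ vanish on the sources. Use R2 to raise the eigenvalue of every source to $\nu_m$. An application of Lemma 3 to the pair $v,e_i$ multiplies the eigenvalue of $e_i$ by $6$. We use each source as often as possible without exceeding $\min(\lambda_i,\nu_{m-1})$. The total number of applications is

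$$S=\sum_{\lambda_i>\nu_m}\Big\lfloor\log_6\frac{\min(\lambda_i,\nu_{m-1})}{\nu_m}\Big\rfloor\ge\frac{L(\nu_m)-L(\nu_{m-1})}{\ln6}-n(\nu_m)\ge\frac{2^m}8.$$

Take $\delta=\sqrt{\rho/(6S)}$ in every application. The hypotheses of Lemma 3 hold throughout:

- The vector $v$ and the source axes remain eigenvectors, and the source coordinates remain zero.
- The source eigenvalue satisfies $\lambda\ge\nu_m\ge\rho\ge\delta^2$.
- The eigenvalue of $v$ is at most $\nu_{m+1}+\rho\le2\lambda$.
- We have $a\delta\le S\delta^2/2\le\lambda/12$.

At the end, the component along $v$ is $S\delta/2$, and

$$(S\delta/2)^2=S\rho/24\ge\|s^{(m)}\|^2/384.$$

The matrix is at most $(G\wedge\nu_{m-1})+G[I]+\rho vv^\top$. Shrinking along $v$ and then applying R2 proves (9).

The first class starts from $z=0$. The next class after $I_m$ has index at most $m-2$, so (9) and R2 supply its starting condition. Thus the part of $s/20$ of each parity lies in $\mathcal R(2G)=\sqrt2\,\mathcal R(G)$. By convexity, $s\in40\sqrt2\,\mathcal R(G)\subseteq57\mathcal R(G)$. ∎

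*Proof of Theorem 1.* Let $s\in\mathcal S(G)$. Split $s=s'+s''$, where $s''$ keeps the coordinates with $\lambda_k>0$ and $L(\lambda_k)\ge16\varphi(\lambda_k)/\lambda_k$.

On the support of $s'$, (7) gives $\lambda_kD(\lambda_k)\le17\varphi(\lambda_k)$. Given $i$, apply the first inequality of (4) at the largest eigenvalue of this support with index at least $i$, if there is one. This yields

$$\sum_{k\ge i}(s'_k)^2\le34\varphi(\lambda_i).$$

Lemma 2 gives $s'\in24\mathcal R(G)$.

On the support of $s''$, (7) gives $D(\lambda_k)\le\frac{17}{16}L(\lambda_k)$ and $L(\lambda_k)\ge16n(\lambda_k)$. Given $\mu$, apply the second inequality of (4) at the smallest eigenvalue of this support that is at least $\mu$, if there is one. This yields

$$\sum_{\lambda_k\ge\mu}(s''_k)^2/\lambda_k\le\tfrac{17}8L(\mu).$$

Lemma 4 gives $s''\in84\mathcal R(G)$.

Hence $s\in110\,\mathcal R(G)$. Apply Lemma 1 to the maximizers in (3), divided by $110$. ∎

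### B. Proof of Theorem 2

Regret is additive over groups, so we consider one group. Let $s=-\sum_tg_t$, and let $W=\sum_jW_j$ at the end of the run. The updates give

$$\operatorname{Reg}(u)=\epsilon-W+\langle u,s\rangle. \tag{10}$$

Since $\|H_js\|^2\le s^\top H_js/\mu_j$, we always have $\|v_j\|\le1/8$. Hence every $W_j$ stays positive. Put

$$\Lambda=\ln(e+JW/\epsilon),\qquad b(\mu)=D(\mu)+\Lambda+\Lambda^2/\mu.$$

**Lemma 5.** *For all $\mu\ge1$, $q(\mu)\le512\,b(\mu)$.*

*Proof.* First take $\mu=\mu_j$ and drop the index $j$. Let $s_t,H_t,a_t$ be the values after round $t$, and let $q_t=s_t^\top H_ts_t$. Put $h_t=g_t^\top H_{t-1}g_t\in[0,1]$ and $z_t=-g_t^\top H_{t-1}s_{t-1}$. The Sherman-Morrison formula gives

$$q_t-q_{t-1}=\frac{2z_t+h_t-z_t^2}{1+h_t}\le2z_t+2h_t-\frac{z_t^2}4.$$

For the inequality, subtract $2z_t$ and use $-2z_th_t\le z_t^2/2+2h_t^2$.

Let $F(y)=\sqrt{\mu(\mu+y)}-\mu$ and $Y_t=q_t+a_t$. The function $F$ is increasing and concave, and $F'(Y_{t-1})=\gamma_t/2$. Therefore

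$$F(Y_t)-F(Y_{t-1})\le\gamma_tz_t-\frac{\gamma_tz_t^2}8+\frac32\gamma_th_t\le8\ln\Big(1+\frac{\gamma_tz_t}8\Big)+\frac32\gamma_th_t.$$

The last step uses $\gamma_t\le1$ and $\ln(1+x)\ge x-x^2$ for $|x|\le1/8$.

Since $h_t\le1\le\mu$, we have $\gamma_t\le\sqrt{2\mu/(\mu+a_t)}$. Comparison with an integral gives $\sum_t\gamma_th_t\le2\sqrt2F(a_T)$. Summing over the rounds,

$$F(q_T)\le8\ln(JW_j/\epsilon)+5F(a_T)\le8\Lambda+5F(a_T).$$

The determinant lemma gives $\sum_t\ln(1+h_t)=D(\mu)$, so $a_T\le1.5D(\mu)$. From $F(y)=y/(1+\sqrt{1+y/\mu})$ we get $F(100y)\ge10F(y)$. Thus either $q_T\le100a_T$ or $F(q_T)\le16\Lambda$. As $F^{-1}(x)=2x+x^2/\mu$, both cases give $q(\mu_j)\le256\,b(\mu_j)$.

For general $\mu\ge1$, let $\mu_j$ be the largest grid point not exceeding $\mu$. Either $\mu<2\mu_j$ or $\mu_j\ge N\ge\lambda_1$. In both cases $\mu q(\mu)\le2\mu_jq(\mu_j)$. Since $\mu b(\mu)$ is nondecreasing, the lemma follows. ∎

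*Proof of Theorem 2.* Split $s=s^0+s^1+s^2+s^3$ along an eigenbasis of $G$. The part $s^0$ keeps the coordinates with $\lambda_k<1$. Each remaining coordinate goes to $s^1$, $s^2$ or $s^3$ according to whether the first, second or third term of $b(\lambda_k)$ is largest, with ties broken arbitrarily.

Apply (4) and Lemma 5 at $\mu=1$, at the smallest eigenvalue in the support of $s^2$, and at the largest in the support of $s^3$. This gives

$$\|s^0\|^2\le C(D(1)+\Lambda^2),\qquad \sum_{\lambda_k\ge1}(s^2_k)^2/\lambda_k\le C\Lambda,\qquad\|s^3\|^2\le C\Lambda^2.$$

For $s^1$, fix any $\mu>0$. Among the eigenvalues in its support, let $x$ be the largest that is at most $\mu$, and let $y$ be the smallest that exceeds $\mu$. Omitting a term when $x$ or $y$ does not exist,

$$\sum_k\frac{(s_k^1)^2}{\lambda_k+\mu}\le\frac{2xq(x)}\mu+2q(y)\le C\frac{xD(x)}\mu+CD(y)\le2CD(\mu).$$

So $s^1$ lies in a constant multiple of $\mathcal S(G)$. By (10) and Cauchy-Schwarz, for a universal $C_0$,

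$$\operatorname{Reg}(u)\le\epsilon-W+C_0\Big[\psi(u,G)+\|Pu\|\sqrt{D(1)}+\|u\|_G\sqrt\Lambda+\|u\|\Lambda\Big].$$

Let $r=\|u\|_G+\|u\|$. If $W\ge C_0r\Lambda$, the term $-W$ cancels the last two terms. Otherwise $e^\Lambda\le e+C_0Jr\Lambda/\epsilon$. Since $1\le\Lambda\le e^{\Lambda/2}$, this implies $\Lambda\le2\ln(e+C_0Jr/\epsilon)\le C\ell_\pi$. ∎

### C. Proof of Theorem 3

Write $B=B_{\mathcal A}(u,G)$, which we may assume finite. Put $\sigma=\|u\|_G$ and $\ell'=1+\ln(\sigma/\epsilon)$. The hypotheses give $\sigma\ge\|u\|$, $P^\pi=0$ and $\ell_\pi\le C\ell'$. Theorem 1 and (5) give $110B\ge\psi(u,G)\ge\sigma\ge\epsilon$. By Theorem 2, it suffices to bound $\sigma\sqrt{\ell'}$ and $\|u\|\ell'$ by $CB$.

*The first term.* For each unit eigenvector $v_k$ of $G$, play $n$ gradients $\pm\sqrt{\lambda_k/n}\,v_k$ with independent signs, where $n$ is large. Their outer products sum to $G$. The total loss $\sum_t\langle g_t,\theta_t\rangle$ has mean zero and is at most $\min(\epsilon,B-\langle u,s\rangle)$. Hence $\mathbb E(\langle u,s\rangle-B)_+\le\epsilon$.

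Let $n\to\infty$. For a standard normal $Z$, the central limit theorem gives $\sigma\Pr(Z\ge B/\sigma+1)\le\epsilon$. Since $\Pr(Z\ge x)\ge ce^{-x^2}$ for $x\ge0$, we obtain $(B/\sigma+1)^2\ge\ln(c\sigma/\epsilon)$. With $\sigma\le110B$, this yields $\sigma\sqrt{\ell'}\le CB$.

*The second term.* We have

$$\|u\|\ell'=\|u\|\big(1+\ln(\sigma/\|u\|)\big)+\|u\|\ln(\|u\|/\epsilon)\le\sigma+2m\|u\|,$$

where $m=\frac12\ln(\|u\|/\epsilon)$. We may assume $m>0$. Play the gradient $-(m/n)u/\|u\|$ for $n$ rounds, with $n$ so large that $m^2/n\le1/2$.

Let $w_t$ be $\epsilon$ minus the total loss after $t$ rounds. Then $\|\theta_{t+1}\|\le2w_t$. Otherwise an admissible next gradient of norm $1/2$ in the direction of $\theta_{t+1}$ would violate $\operatorname{Reg}(0)\le\epsilon$. Consequently $w_n\le\epsilon(1+2m/n)^n\le\|u\|$, and the regret against $u$ is at least $(m-1)\|u\|$.

The outer products so far sum to at most $I\preceq G$. Complete them to $G$ with randomly signed gradients, which add zero expected regret. Thus $B\ge(m-1)\|u\|$, and $\|u\|\ell'\le3\sigma+2B\le CB$. ∎

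## VI. Comparison with Fixed Exponents

We take $K=1$ in this section.

### A. Regret Bounds

For $G\succ0$ and $0\le p<1$, define

$$E_p(u,G)=\sqrt{(u^\top G^pu)\operatorname{tr}(G^{1-p})/(1-p)}.$$

Up to constants, $E_0$ and $E_{1/2}$ are the first two bounds in (2). Let $w(\lambda)=\lambda D_G(\lambda)$.

**Proposition 1.** *Let $G\succ0$, and suppose its eigenvalues meet $m$ of the intervals $[2^j,2^{j+1})$, $j\in\mathbb Z$.*

1. *For all $0\le p<1$ and $\mu>0$, $\psi\le E_p$ and $\psi^2\le u^\top(G+\mu I)u\cdot D(\mu)$.*
2. *$u^\top w(G)u\le\psi^2\le3m\,u^\top w(G)u$.*
3. *If the coordinates of $u$ in an eigenbasis have equal magnitude, then $\psi\ge E_{1/2}/\sqrt2$.*

*Proof.* For $0<p<1$ there is $c_p>0$ with $\lambda^{-p}=c_p\int_0^\infty\mu^{-p}(\lambda+\mu)^{-1}d\mu$. Integrating in $\lambda$ gives

$$\frac{\lambda^{1-p}}{1-p}=c_p\int_0^\infty\mu^{-p}\ln(1+\lambda/\mu)\,d\mu.$$

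Hence every $s\in\mathcal S(G)$ satisfies $s^\top G^{-p}s\le\operatorname{tr}(G^{1-p})/(1-p)$. The case $p=0$ follows by letting $\mu\to\infty$ in (3). Both claims of part 1 now follow from Cauchy-Schwarz.

The monotonicity of $D(\mu)$ and $\mu D(\mu)$ gives $w(\lambda)\le(\lambda+\mu)D(\mu)$. So $\mathcal S(G)$ contains the ellipsoid $s^\top w(G)^{-1}s\le1$, which proves the first inequality of part 2. For the second, the coordinates of $s\in\mathcal S(G)$ with eigenvalues in $[\mu,2\mu)$ have squared norm at most $3w(\mu)$. Apply Cauchy-Schwarz within each interval and then across the $m$ intervals.

For part 3, any $s$ with $s_k=\pm\sqrt{\lambda_k}$ lies in $\mathcal S(G)$. Choosing the signs of $u$ gives $\psi\ge\|u\|\operatorname{tr}(G^{1/2})/\sqrt d=E_{1/2}/\sqrt2$. ∎

By part 2, the optimal bound is governed, up to a logarithmic factor, by the function $\lambda\ln\det(I+G/\lambda)$. This function depends on the whole spectrum.

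Suppose $\lambda_k=\lambda_1k^{-\alpha}$ with $\alpha>1$. Then

$$k\ln2\le D(\lambda_k)\le k\int_0^\infty\ln(1+x^{-\alpha})\,dx,$$

so $w(\lambda_k)=\Theta_\alpha(\lambda_1^{1/\alpha}\lambda_k^{1-1/\alpha})$. For $p=1-1/\alpha$ and $d\ge2$, it follows that $E_p\le O_\alpha(\sqrt{\ln d})\,\psi$ for all $u$. Any larger fixed $p$ loses a power of $d$ at the top eigenvector, and any smaller one loses a power of $d$ at the bottom eigenvector. Within this family of spectra, the square root is nearly optimal for all comparators exactly when $\alpha=2$.

For some spectra no exponent is adequate. Take eigenvalues $d^2,d,1,\dots,1$ and let $u$ be the second unit eigenvector. Then $\psi=O(\sqrt{d\ln d})$. In contrast, $E_p=\Omega(d^{3/4})$ for every $p$, and the third bound in (2) equals $d$.

### B. Actual Regret

The loss from a fixed exponent also appears in the regret itself. The next result includes AdaGrad, and MBAG with exact roots and no momentum.

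**Proposition 2.** *Fix $0\le p<1$. For every $n\ge2$ there is a sequence of unit gradients in $\mathbb R^2$ on which update (1), started at zero, has $\operatorname{Reg}(e_2)\ge n$ for all $\eta,\lambda>0$. On the same sequence, Algorithm 1 with $\epsilon=1$ and $N$ equal to the length has $\operatorname{Reg}(e_2)=O_p(\sqrt{n\ln n})$.*

*Proof.* Let $m=\lceil(2n^2)^{1/(1-p)}\rceil$. Play $m$ pairs $(e_1,-e_1)$, followed by $n$ copies of $-e_2$.

Update (1) loses $\eta(\lambda+2i-1)^{-p}$ on the $i$th pair. Its total loss on the pairs is therefore at least

$$\eta m(2m)^{-p}(\lambda+1)^{-p}\ge\eta n^2(\lambda+1)^{-p}.$$

It gains at most $\eta n^2(\lambda+1)^{-p}$ in the last $n$ rounds. Its total loss is thus nonnegative, while $e_2$ has loss $-n$.

Here $G=\operatorname{diag}(2m,n)$, so $\psi(e_2,G)^2\le2nD(n)=O_p(n\ln n)$. Theorem 2 completes the proof. ∎

## VII. Conclusion

We identified $\psi$ as the main term of the best rotation-invariant regret bound based on accumulated gradient outer products, for the full matrix and for each mini-block of a fixed grouping. The square-root bound matches it for evenly spread comparators, but can exceed it polynomially. Logarithmically many Sherman-Morrison updates attain $\psi$ up to a constant factor and the additive terms of Theorem 2, so this guarantee requires no matrix root.

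The results concern unconstrained convex regret, and we have not tested the algorithm on neural networks. The lower bound does not restrict guarantees that use further information, such as the order of the gradients or a preferred basis inside a group. We leave open the exact additive terms for eigenvalues below one and for several groups.
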